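\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Bhat}{\widehat{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\begin{document}
\title{Sharp Worst-Case Bounds for Preconditioning\\ Weighted Least Squares from Low Precision Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
Mixed precision iterative refinement solves the weighted least squares problem $\min_x\|D^{1/2}(b-Ax)\|_2$ by preconditioning its augmented system with factors computed in a low precision $u_f$. Carson and Oktay proposed a left and a split preconditioner for this purpose and asked for an approach with bounds independent of $D$. We determine, up to absolute constants, how far a fixed preconditioner can reduce this dependence when it is built from $D$, an approximation of $A$ with error at most $\epsilon$, and a bound $\chi$ on the norm of the weighted pseudoinverse of $A$. For $\eta=\epsilon\chi\le1$, the best worst-case condition number is of order $1+\eta\,\kappa(D)^{1/2}$ for left preconditioning and $1+\eta^2\kappa(D)^{1/2}$ for split preconditioning. Thus, when $\eta\approx u_f$, an explicit block-diagonal preconditioner keeps the condition number bounded up to $\kappa(D)\approx u_f^{-4}$, and no preconditioner built from these data can guarantee more. The two earlier preconditioners can deteriorate from $\kappa(D)\approx u_f^{-2}$ on. We also find the optimal order of the worst-case convergence factor of classical refinement with a symmetric preconditioner.

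\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$ have full column rank and let $D$ be a positive diagonal matrix. The solution of the weighted least squares problem $\min_x\|D^{1/2}(b-Ax)\|_2$ is
\[
x=Gb,\qquad G=(A^TDA)^{-1}A^TD,
\]
where $G$ is the weighted pseudoinverse. For any scaling factor $\alpha>0$, the solution and the weighted residual $y=D(b-Ax)$ satisfy
\begin{equation}\label{eq:aug}
K(A)\begin{bmatrix}\alpha^{-1}y\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},
\qquad K(A)=\begin{bmatrix}C&A\\A^T&0\end{bmatrix},\qquad C=\alpha D^{-1}.
\end{equation}
Norms and condition numbers refer to the 2-norm unless stated otherwise. We write $\spr$ for the spectral radius, $K$ for $K(A)$, and
\[
k=\kappa(D)^{1/2}.
\]

For $D=I$, iterative refinement on \eqref{eq:aug} goes back to Bj\"orck \cite{bjorck}, and a GMRES-based version with a QR factorization in a low precision $u_f$ is given in \cite{chp}. Carson and Oktay \cite{co} extended the latter to general $D$. They use flexible GMRES (FGMRES) with either the left preconditioner $M_l=K(Q\widehat R)$, where $Q\widehat R\approx A$, or the split preconditioner $M_b=\diag(C,\widehat C)$, where $\widehat C\approx A^TC^{-1}A$. Omitting dimensional factors, their bound for the first is
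\begin{equation}\label{eq:co}
\kappa_\infty(M_l^{-1}K)\lesssim\bigl(1+u_f\,\rho\,\kappa_\infty(A)\,\theta\bigr)^2,
\end{equation}
where $\rho=\|(Q^TDQ)^{-1}Q^TD\|$ and $\theta=\max(1,\|D\|,\|D^{-1}\|)\ge k$. They leave open which type of preconditioner is preferable, and whether another choice removes the dependence on $D$.

Left and split preconditioners have since been analyzed for constrained and generalized least squares \cite{gms}, and split ones for sketched problems with $D=I$ \cite{cdsketch}. The matrix $M_l$ is an inexact constraint preconditioner, whose eigenvalues are bounded in \cite{bgvz,ss} in terms of the weighted perturbation of $A$. All of these are upper bounds for particular preconditioners. Another line of work starts from the fact that $\|G\|$ is bounded uniformly in $D$ \cite{stewart,todd} and obtains forward errors independent of the weights \cite{hv,bv}. Those algorithms do not rely on a low precision preconditioner.

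We optimize over all preconditioners. Suppose that the preconditioner is built from $D$, an approximation of $A$ with error at most $\epsilon$, and a bound $\chi\ge\|G\|$, and let $\eta=\epsilon\chi$. This parameter plays the role of $u_f\rho\kappa(A)$ in \eqref{eq:co}. Table~\ref{tab:main} lists our results. Each entry can be guaranteed for all data and cannot be improved for some data, apart from factors independent of $m$, $n$, $\eta$, and $D$.

\begin{table}[htb]
\centering
\caption{Optimal worst-case values for $0<\eta\le1$, up to absolute constants.}\label{tab:main}
\begin{tabular}{lll}
\hline
Approach & Quantity & Optimal order\\ \hline
Left preconditioning & $\kappa(M^{-1}K)$ & $1+\eta\,\kappa(D)^{1/2}$\\
Split preconditioning & $\kappa(M_L^{-1}KM_R^{-1})$ & $1+\eta^2\kappa(D)^{1/2}$\\
Classical refinement, $M=M^T$ & $\spr(I-M^{-1}K)$ & $\min\{1,\ \eta\,\kappa(D)^{1/2},\ \eta^{1/2}+\eta\,\kappa(D)^{1/4}\}$\\ \hline
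\end{tabular}
\end{table}

The first row removes the square from \eqref{eq:co} and shows that nothing more can be removed. The second is our main result: with a suitable split preconditioner, the error in $A$ enters only through its square. The third shows that, for symmetric preconditioners, the limit $\kappa(D)\approx\eta^{-4}$ also governs the eigenvalues, and so does not come from a choice of norm.

All results concern a fixed preconditioner that is built from inexact data and then applied exactly. The lower bounds are not bounds on the number of GMRES iterations.

\section{Preconditioning from low precision data}\label{sec:model}
The \emph{data} are $(\Ahat,D,\epsilon,\chi)$ with $\epsilon,\chi>0$. We call a real matrix $A$ of full column rank \emph{admissible} if
\[
\|A-\Ahat\|\le\epsilon\qquad\text{and}\qquad\|(A^TDA)^{-1}A^TD\|\le\chi,
\]
and we assume that such a matrix exists. The preconditioner and the factor $\alpha$ may be arbitrary functions of the data, and they are judged by the worst admissible $A$.

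For a backward stable factorization in precision $u_f$, $\epsilon$ is of order $u_f\|A\|$. We can take $\chi=\rho\|A^\dagger\|$, with $\rho$ formed from the exact orthogonal factor of $A$. By \cite{stewart,todd}, $\chi$ can also be chosen independently of $D$, although it may then be much larger. We assume nothing about the weighted pseudoinverse of $\Ahat$.

With $S=(A^TC^{-1}A)^{-1}=GCG^T$ and $P=C^{-1}(I-AG)$, we have
\begin{equation}\label{eq:inv}
K^{-1}=\begin{bmatrix}P&G^T\\G&-S\end{bmatrix},\qquad 0\preceq P\preceq C^{-1},\qquad PA=0,\qquad PCP=P.
\end{equation}
In the lower bounds, $\alpha$ is arbitrary. In the upper bounds, we choose $\alpha=(d_{\max}d_{\min})^{1/2}/\chi$, where $d_{\max}$ and $d_{\min}$ are the extreme weights, and we multiply $K$ and $\Ahat$ by $\chi$. After this normalization,
\begin{equation}\label{eq:norm}
\|A-\Ahat\|\le\eta,\quad\|G\|\le1,\quad k^{-1}I\preceq C\preceq kI,\quad\|P\|,\|S\|\le k,\quad\|K^{-1}\|\le2k.
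\end{equation}

Most of our lower bounds come from one family. Given $\eta\le1$ and $k\ge1$, let $t=\eta/4$ and
\begin{equation}\label{eq:fam}
A(\tau,\varphi)=\begin{bmatrix}1&\varphi\\\tau&\tau\varphi\\0&1\end{bmatrix}
=\begin{bmatrix}1&0\\\tau&0\\0&1\end{bmatrix}\begin{bmatrix}1&\varphi\\0&1\end{bmatrix},
\qquad D=\diag(k^2,k^2,1),\qquad|\tau|,|\varphi|\le t.
\end{equation}
The weighted pseudoinverse of the first factor is its ordinary pseudoinverse, which has norm one. Hence $\|G\|\le1+t$. Also $\kappa(A)<2$ and $\|A(\tau,\varphi)-A(0,0)\|\le2t$. Every member is therefore admissible for $\Ahat=A(0,0)$, $\epsilon=\eta/2$, and $\chi=2$.

The same ambiguity arises from actual rounding. Let $\Theta=2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ and replace $A$ by $2\diag(\Theta,1)A\Theta$. This changes $K$ only by an orthogonal similarity, a scalar factor, and a rescaling of $\alpha$. The first two rows now have the entries $(1\pm\tau)(1\pm\varphi)$, and the last row is constant. If $t\le u_f/8$, all members round to the same matrix in precision $u_f$. So do the matrices $D^{1/2}A$ when $k$ is a power of two. Lower bounds for \eqref{eq:fam} thus cover every factorization that begins with either rounding.

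Two members will often suffice. Let $A_\pm=A(\pm t,\pm t)$, $K_\pm=K(A_\pm)$, and $T=K_-^{-1}K_+$. For nonsingular $M_L$ and $M_R$, we have $(M_L^{-1}K_-M_R^{-1})^{-1}(M_L^{-1}K_+M_R^{-1})=M_RTM_R^{-1}$. In any operator norm, this gives
\begin{equation}\label{eq:two}
\max_\pm\kappa(M_L^{-1}K_\pm M_R^{-1})\ge\kappa(M_RTM_R^{-1})^{1/2}.
\end{equation}
Comparing two indistinguishable inputs in this way is a standard device of information-based complexity \cite{tww}.

\section{Left Preconditioner}\label{sec:left}
Under \eqref{eq:norm}, take the familiar quasidefinite regularization \cite{vanderbei}
\[
M_q=\begin{bmatrix}C+\eta I&\Ahat\\\Ahat^T&-\eta I\end{bmatrix}.
\]
Since $v^T\diag(I,-I)M_qv\ge\eta\|v\|^2$ for all $v$, we have $\|M_q^{-1}\|\le1/\eta$. Moreover, $\|M_q-K\|\le2\eta$. Thus $\|M_q^{-1}K\|\le3$ and $\|K^{-1}M_q\|\le1+4\eta k$.

To see that this cannot be improved, note that $K_-=JK_+J$ with $J=\diag(1,-1,-1,1,-1)$. Hence $T^{-1}=JTJ$ and $\kappa(T)=\|T\|^2$. Applying \eqref{eq:inv} to $A_-$ gives
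\[
T=I+\begin{bmatrix}G^TE^T&PE\\-SE^T&GE\end{bmatrix},\qquad
E=A_+-A_-=2t\begin{bmatrix}0&1\\1&0\\0&0\end{bmatrix}.
\]
The null space of $A_-^T$ is spanned by the unit vector $v=(t,1,0)^T/\sqrt{1+t^2}$, so $P=(k^2/\alpha)vv^T$. The factorization in \eqref{eq:fam} shows that $S_{22}=\alpha$. Therefore $\|PE\|=2tk^2/\alpha$ and $\|SE^T\|=2t\|S\|\ge2t\alpha$. Taking the geometric mean, we obtain for every $\alpha$
\begin{equation}\label{eq:T}
\|T\|\ge2tk=\eta k/2.
\end{equation}
Together with \eqref{eq:two} for $M_R=I$, this proves the following.

\begin{theorem}\label{thm:left}
For all data, normalized as in \eqref{eq:norm}, and all admissible $A$,
\[
\kappa(M_q^{-1}K)\le3\bigl(1+4\eta\,\kappa(D)^{1/2}\bigr).
\]
For $\eta\le1$ and the data of \eqref{eq:fam}, every $\alpha>0$ and every nonsingular $M$ give $\kappa(M^{-1}K)\ge\frac12\eta\,\kappa(D)^{1/2}$ for some admissible $A$.
\end{theorem}

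The FGMRES forward error bound of \cite{cdfgmres}, on which \cite{co} relies, is proportional to $\kappa(M_L^{-1}KM_R^{-1})\kappa(M_R)$. This product is at least $\kappa(M_L^{-1}K)$, with equality for $M_R=I$. Its optimal order is therefore also $1+\eta k$. In particular, no preconditioner built from the data makes that bound independent of the weights. Using the $\infty$-norm changes the lower bound by at most a factor of five.

\section{Block-diagonal Split Preconditioner}\label{sec:split}
Still under \eqref{eq:norm}, we propose
\begin{equation}\label{eq:Ms}
M_s=\begin{bmatrix}C+\Ahat\Ahat^T+\eta^2I&0\\0&\Ahat^T(C+I+\Ahat\Ahat^T)^{-1}\Ahat+\eta^2I\end{bmatrix}.
\end{equation}
Augmenting the first block by $AA^T$ is a known technique \cite{ggv}. Here it divides the ill-conditioning of $D$ between the two blocks. The additional $I$ in the second block caps the weights, and we will see that the bound on $G$ makes this harmless. Shifts of size $\eta^2$ are then enough to absorb an error of size $\eta$.

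To allow for errors in factorizing the blocks, we analyze a more general form. Let
\[
W_1=(C+\eta^2I)^{-1/2},\quad W_2=(C+I)^{-1/2},\quad B_i=W_iA,\quad\Phi(B)=B^T(I+BB^T)^{-1}B.
\]
For any $\Bhat_1$ and $\Bhat_2$ satisfying
\begin{equation}\label{eq:B}
\|\Bhat_1-B_1\|\le1,\qquad\|\Bhat_2-B_2\|\le\eta,
\end{equation}
we set
\begin{equation}\label{eq:Msgen}
M_s=\diag(M_1,M_2),\qquad M_1=W_1^{-1}(I+\Bhat_1\Bhat_1^T)W_1^{-1},\qquad M_2=\Phi(\Bhat_2)+\eta^2I.
\end{equation}
Since $\|W_1\|\le1/\eta$ and $\|W_2\|\le1$, the choice $\Bhat_i=W_i\Ahat$ satisfies \eqref{eq:B}, and it gives \eqref{eq:Ms}.

We compare $M_s$ with the ideal preconditioner
\[
H=\diag(H_1,H_2),\qquad H_1=C+AA^T,\qquad H_2=A^TH_1^{-1}A=(S+I)^{-1}.
\]
By \eqref{eq:norm}, $H\succeq(2k)^{-1}I$. The spectrum of $H^{-1}K$ is known \cite{ggv}, and we recall the argument. The matrix $U=H_1^{-1/2}AH_2^{-1/2}$ has orthonormal columns, and
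\[
H^{-1/2}KH^{-1/2}=\begin{bmatrix}I-UH_2U^T&U\\U^T&0\end{bmatrix}.
\]
This is orthogonally similar to the direct sum of an identity matrix and the blocks $\left[\begin{smallmatrix}1-h&1\\1&0\end{smallmatrix}\right]$, where $h\in(0,1)$ runs over the eigenvalues of $H_2$. All its eigenvalues have modulus in $[1/\gamma,\gamma]$, where $\gamma=(1+\sqrt5)/2$. Hence
\begin{equation}\label{eq:ideal}
\kappa(H^{-1/2}KH^{-1/2})\le\gamma^2.
\end{equation}

For the first block, \eqref{eq:B} gives $\|v\|^2+\|\Bhat_1^Tv\|^2\le3\|v\|^2+2\|B_1^Tv\|^2$ for all $v$. The same holds with $B_1$ and $\Bhat_1$ exchanged. Since $W_1^{-1}(I+B_1B_1^T)W_1^{-1}=H_1+\eta^2I$,
\begin{equation}\label{eq:b1}
\tfrac13(H_1+\eta^2I)\preceq M_1\preceq3(H_1+\eta^2I).
\end{equation}

For the second block, we use
\[
v^T\Phi(B)v=\min_z\bigl(\|Bz\|^2+\|v-z\|^2\bigr),
\]
whose minimizer $z=(I+B^TB)^{-1}v$ has norm at most $\|v\|$. Inserting the minimizer for $B_2$ into the expression for $\Bhat_2$ gives $\Phi(\Bhat_2)\preceq2\Phi(B_2)+2\eta^2I$. Again the roles can be exchanged, so
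\begin{equation}\label{eq:b2}
\tfrac13\bigl(\Phi(B_2)+\eta^2I\bigr)\preceq M_2\preceq3\bigl(\Phi(B_2)+\eta^2I\bigr).
\end{equation}
Now $\Phi(B_2)=(S_1+I)^{-1}$ with $S_1=(A^T(C+I)^{-1}A)^{-1}\succeq S$. By the Gauss--Markov theorem, $S_1\preceq L(C+I)L^T$ for every left inverse $L$ of $A$. Taking $L=G$ gives $S_1\preceq S+GG^T\preceq S+I$. Therefore
\begin{equation}\label{eq:cap}
\tfrac12H_2\preceq\Phi(B_2)\preceq H_2.
\end{equation}

Combining \eqref{eq:b1}--\eqref{eq:cap} with $I\preceq2kH$, we get
\begin{equation}\label{eq:equiv}
\tfrac16H\preceq M_s\preceq3(H+\eta^2I)\preceq3(1+2\eta^2k)H.
\end{equation}
Thus $\kappa(H^{1/2}M_s^{-1/2})^2\le18(1+2\eta^2k)$, and \eqref{eq:ideal} yields
\begin{equation}\label{eq:upper}
\kappa(M_s^{-1/2}KM_s^{-1/2})\le18\gamma^2(1+2\eta^2k)\le48(1+2\eta^2k).
\end{equation}

We turn to the lower bound. The similarity in \eqref{eq:two} can change the norm of $T$ but not its eigenvalues, so we compute these. For complex $\lambda\ne1$,
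\[
K_+-\lambda K_-=(1-\lambda)K(A_z),\qquad
A_z=\begin{bmatrix}1&zt\\zt&t^2\\0&1\end{bmatrix},\qquad z=\frac{1+\lambda}{1-\lambda}.
\]
This matrix is singular exactly when $A_z^TDA_z$ is. With $w=1-z^2=-4\lambda/(1-\lambda)^2$, the Cauchy--Binet formula gives
\[
\det(A_z^TDA_z)=k^4t^4(1-z^2)^2+k^2(1+z^2t^2)=k^2\bigl(k^2t^4w^2-t^2w+1+t^2\bigr).
\]
The two roots in $w$ have product $(1+t^2)/(k^2t^4)$, so one of them satisfies $0<|w|\le2/(kt^2)$. For this root, the equation $(1-\lambda)^2/\lambda=-4/w$ has two solutions $\lambda$ and $1/\lambda$, and both are eigenvalues of $T$. Taking $|\lambda|\ge1$, we have
\begin{equation}\label{eq:lam}
4|\lambda|\ge\frac{|1-\lambda|^2}{|\lambda|}\ge2kt^2.
\end{equation}
The right-hand side of \eqref{eq:two} is therefore at least $|\lambda|\ge\eta^2k/32$. We have proved the following.

\begin{theorem}\label{thm:split}
For all data, normalized as in \eqref{eq:norm}, and all admissible $A$, the preconditioner \eqref{eq:Ms} satisfies
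\[
\kappa(M_s^{-1/2}KM_s^{-1/2})\le48\bigl(1+2\eta^2\kappa(D)^{1/2}\bigr).
\]
So does \eqref{eq:Msgen} whenever \eqref{eq:B} holds. For $\eta\le1$ and the data of \eqref{eq:fam}, every $\alpha>0$, all nonsingular $M_L,M_R$, and every operator norm give
\[
\kappa(M_L^{-1}KM_R^{-1})\ge\tfrac1{32}\,\eta^2\kappa(D)^{1/2}
\]
for some admissible $A$.
\end{theorem}

The work of order $mn^2$ needed for $M_s$ can be done in precision $u_f$ and without pivoting. Barring underflow and overflow, Householder bidiagonalization of $W_iA$ gives $\Bhat_i=U_i\Gamma_iV_i^T$ with $\|\Bhat_i-B_i\|\le c_{m,n}u_f\|W_i\|\|A\|$ \cite[Ch.~19]{higham}. Here $c_{m,n}$ is a low degree polynomial, $\Gamma_i$ is bidiagonal, and $U_i,V_i$ are the products of the exact reflectors defined by the stored vectors. So \eqref{eq:B} holds if $\epsilon\ge c_{m,n}u_f\|A\|$. Applying $M_s^{-1}$ then takes $O(mn)$ operations with reflectors and tridiagonal matrices.

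A bound on the conditioning of the split factor, which \cite{co} asks for in the case of $M_b$, follows from \eqref{eq:equiv}. In terms of the original $A$, it reads
\[
\kappa(M_s^{1/2})\le6k^{1/2}\bigl(k+\chi^2\|A\|^2+\eta^2\bigr)^{1/2}.
\]

Finally, splitting has no worst-case advantage when $\eta\ge1$. Take $\Ahat=0$, $\epsilon=\eta$, $\chi=1$, and $D=\diag(k^2,1,k^2,1)$. With $a=(\eta,0)^T$ and $a'=(0,1)^T$, both $\diag(a,a')$ and $\diag(a',a)$ are admissible. Since $K(a)-\lambda K(a')$ is singular when $k^2\eta^2+\lambda^2=0$, the matrix $T$ for this pair has eigenvalues of moduli $\eta k$ and $(\eta k)^{-1}$. Then \eqref{eq:two} gives the lower bound $\eta k$, which $M_q$ matches up to a constant.

\section{Classical Refinement}\label{sec:ir}
Classical refinement solves each correction equation with $M$ in place of $K$, so its asymptotic convergence factor is $\spr(I-M^{-1}K)$. This quantity is not submultiplicative, and \eqref{eq:two} no longer applies. We show that its optimal order over symmetric, possibly indefinite, $M$ is
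\[
f(\eta,k)=\min\{1,\ \eta k,\ \eta^{1/2}+\eta k^{1/2}\}.
\]
In this section $\eta\le1$, the constants in $O(\cdot)$ are absolute, and transposes are never conjugated.

\subsection{An admissible constraint preconditioner}
Assume \eqref{eq:norm}. Let $A'$ be any admissible matrix and take $M=K(A')$. This is $M_l$ with the added requirement that the approximation of $A$ has a bounded weighted pseudoinverse. Let $G'$ and $S'$ belong to $A'$, and put
\[
E=A'-A,\qquad X=GE,\qquad N=E^TPE,\qquad\xi=2\eta.
\]
Then $\|E\|,\|X\|\le\xi$ and $\|N\|\le\xi^2k$. A first bound is
\begin{equation}\label{eq:ir1}
\spr(I-M^{-1}K)\le\|M^{-1}\|\|E\|\le4\eta k.
\end{equation}

For a second bound, suppose that $\omega=\xi^{1/2}+\xi k^{1/2}\le1/8$, so that $\xi\le1/64$. From $A+zE=A(I+zX)+zCPE$ and \eqref{eq:inv}, we have for complex $z$
\begin{equation}\label{eq:schur}
(A+zE)^TC^{-1}(A+zE)=(I+zX)^TS^{-1}(I+zX)+z^2N.
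\end{equation}
The admissibility of both matrices enters through the identity
\[
S'E^TP=S'A'^TP=G'(I-AG)=G'-G+G'EG.
\]
It shows that $\|S'^{1/2}NS'^{1/2}\|=\spr(S'N)\le(2+\xi)\xi\le3\xi$. Setting $z=1$ in \eqref{eq:schur},
\[
F:=(I+X)^TS^{-1}(I+X)=S'^{-1}-N\succeq\tfrac12S'^{-1}.
\]
Hence $\|F^{-1/2}\|\le\sqrt{2k}$ and $\|N^{1/2}F^{-1/2}\|\le\sqrt{6\xi}$.

Suppose that $I-M^{-1}K$ has an eigenvalue $1/\nu$ with $|\nu|<1/(8\omega)$. Then $M-\nu(M-K)=K(A+(1-\nu)E)$ is singular. By \eqref{eq:schur}, so is $L^TFL+(1-\nu)^2N$, where $L=I-\nu(I+X)^{-1}X$. Since $|\nu|\xi\le1/64$, the matrix $L$ is invertible and $\|L^{-1}-I\|\le2|\nu|\xi$. Thus $I+(1-\nu)^2Z^TZ$ is singular for $Z=N^{1/2}L^{-1}F^{-1/2}$. However,
\[
\|Z\|\le\sqrt{6\xi}+2\sqrt2\,|\nu|\xi^2k<3\omega\qquad\text{and}\qquad|1-\nu|\le\frac1{4\omega},
\]
which is a contradiction. Therefore
\begin{equation}\label{eq:ir2}
\spr(I-M^{-1}K)\le8\omega\le16\bigl(\eta^{1/2}+\eta k^{1/2}\bigr).
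\end{equation}

If $\omega>1/8$, the right-hand side of \eqref{eq:ir2} exceeds one. A sufficiently large multiple of the identity always gives a factor of at most two. In all cases, then, some symmetric $M$ guarantees a factor of at most $32f(\eta,k)$.

\subsection{Lower bounds on the convergence factor}
Let $t=\eta/4$, $\epsilon=\eta/2$, and $\chi=2$. For each of two sets of data, we suppose that $M$ gives a factor of at most $\delta\in(0,1/4]$ for all admissible $A$, and we bound $\delta$ from below.

First take $A=(0,\tau,1)^T$ with $|\tau|\le t$, $\Ahat=(0,0,1)^T$, and $D=\diag(k^2,d,1)$ with $d=\min(k^2,1/t)$. These matrices are admissible, since $G=(0,d\tau,1)/(1+d\tau^2)$. The determinant $\Delta(\tau)=\det(M^{-1}K)$ equals $(1+d\tau^2)\Delta(0)$, and $|\Delta(0)|\ge(3/4)^4$. Expanding in the four eigenvalues of $M^{-1}K-I$ gives
\[
|\Delta(\tau)-1-\operatorname{tr}(M^{-1}K-I)|\le6\delta^2+4\delta^3+\delta^4\le8\delta^2.
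\]
The trace is affine in $\tau$, so $2dt^2(3/4)^4\le|\Delta(t)-2\Delta(0)+\Delta(-t)|\le32\delta^2$. Hence
\begin{equation}\label{eq:low1}
\delta\ge\tfrac18t\sqrt d=\tfrac18\min(tk,t^{1/2}).
\end{equation}

The second set of data is that of \eqref{eq:fam}. There $\det K$ is constant, so a different argument is needed. It rests on the following lemma, in which $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.

\begin{lemma}\label{lem}
Let $Y=Y^T\in\mathbb{C}^{4\times4}$. If all coefficients of the polynomial $\psi(z_1,z_2)=\det(Y+\diag(z_1\Sigma,z_2\Sigma))$ are $O(1)$, then $Y_{11}Y_{33}Y_{24}^2=O(1)$.
\end{lemma}

\begin{proof}
The coefficients of $z_1z_2^2$ and $z_1^2z_2$ are $2Y_{12}$ and $2Y_{34}$. After a bounded shift of $z_1$ and $z_2$, we may thus assume that
\[
Y=\begin{bmatrix}g&0&p&q\\0&g'&r&s\\p&r&h&0\\q&s&0&h'\end{bmatrix}.
\]
Put $v_1=g'h'p^2$, $v_2=g'hq^2$, $v_3=gh'r^2$, and $v_4=ghs^2$. We must bound $v_4$. Expanding,
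\begin{align*}
\psi={}&(z_1^2-gg')(z_2^2-hh')-2z_1z_2(ps+qr)+2z_1(h'pr+hqs)\\
&+2z_2(g'pq+grs)+(ps-qr)^2-\textstyle\sum_iv_i.
\end{align*}
So each of the following is $O(1)$:
\[
gg',\quad hh',\quad ps+qr,\quad h'pr+hqs,\quad g'pq+grs,\quad(ps-qr)^2-\textstyle\sum_iv_i.
\]

If at most four numbers $x_i$ have sum $O(\beta)$ and pairwise products $O(\beta^2)$, then each is $O(\beta)$. This follows from $x_i^2=x_i\sum_jx_j-\sum_{j\ne i}x_ix_j$. Let $\beta=1+|ps|+|qr|$. Since $(g'pq)(grs)=gg'(ps)(qr)$ and $(h'pr)(hqs)=hh'(ps)(qr)$, the four terms $g'pq$, $grs$, $h'pr$, and $hqs$ are $O(\beta)$. Moreover,
\begin{align*}
v_1\,qr&=(g'pq)(h'pr),&v_2\,ps&=(g'pq)(hqs),\\
v_3\,ps&=(grs)(h'pr),&v_4\,qr&=(grs)(hqs).
\end{align*}
If $\beta$ exceeds a large enough constant, then $ps+qr=O(1)$ forces $|ps|,|qr|\ge\beta/3$ and $|ps-qr|\ge\beta/2$. Each $v_i$ is then $O(\beta)$, and so $\beta^2/4\le|ps-qr|^2=O(\beta)$. We conclude that $\beta=O(1)$.

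It follows that $\sum_iv_i=O(1)$. The six products
\begin{align*}
v_1v_2&=hh'(g'pq)^2,&v_1v_3&=gg'(h'pr)^2,&v_1v_4&=gg'hh'(ps)^2,\\
v_3v_4&=hh'(grs)^2,&v_2v_4&=gg'(hqs)^2,&v_2v_3&=gg'hh'(qr)^2
\end{align*}
are $O(1)$ as well. Hence $v_4=O(1)$.
\end{proof}

Now let $M=M^T$. We separate the unknown parameters from the rest of the iteration, as is done for structured uncertainty in control theory \cite{doyle}. Let $K_0=K(A(0,0))$, and let $V=[e_2,e_4,e_5,e_1]$ consist of columns of $I_5$. Then
\[
K(A(\tau,\varphi))=K_0+V\Omega V^T,\qquad
\Omega=\begin{bmatrix}0&\tau&\tau\varphi&0\\\tau&0&0&0\\\tau\varphi&0&0&\varphi\\0&0&\varphi&0\end{bmatrix}.
\]
For $\tau\varphi\ne0$, we have $\det\Omega=\tau^2\varphi^2$ and $\Omega^{-1}=\diag(\Sigma/\tau,\Sigma/\varphi)-\Lambda$. Here $\Lambda$ has ones in positions $(2,4)$ and $(4,2)$ and zeros elsewhere.

Let $\pi_{\tau,\varphi}$ be the characteristic polynomial of $I-M^{-1}K(A(\tau,\varphi))$. On the circle $|\mu|=2\delta$, our assumption gives $\delta^5\le|\pi_{\tau,\varphi}(\mu)|\le(3\delta)^5$. For $|\mu|>\delta$, define the symmetric matrix
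\[
R(\mu)=V^T\bigl(K_0-(1-\mu)M\bigr)^{-1}V.
\]
Fix $\mu$ on the circle and form $\psi$ from $Y=t(R(\mu)-\Lambda)$. With $\tau=tz_1$ and $\varphi=tz_2$,
\[
\frac{\pi_{\tau,\varphi}(\mu)}{\pi_{0,0}(\mu)}=\det(I+\Omega R)=\det\Omega\,\det(\Omega^{-1}+R)=z_1^2z_2^2\,\psi(1/z_1,1/z_2).
\]
The right-hand side is a polynomial of degree at most two in each variable, and it is bounded by $3^5$ on $[-1,1]^2$. Its coefficients, which are those of $\psi$, are thus $O(1)$. Lemma~\ref{lem} gives
\begin{equation}\label{eq:cycle}
\max_{|\mu|=2\delta}\bigl|R_{11}R_{33}(R_{24}-1)^2\bigr|=O(t^{-4}).
\end{equation}

At $\mu=1$ the preconditioner drops out of $R$, and \eqref{eq:inv} gives $R_{11}(1)=k^2/\alpha$, $R_{33}(1)=-\alpha$, and $R_{24}(1)=1$. The function $\mu R(\mu)$ is analytic for $|\mu|>\delta$ and bounded at infinity. By the maximum principle, the maxima on the circle satisfy
\[
\max|R_{11}|\ge\frac{k^2}{2\alpha\delta},\qquad\max|R_{33}|\ge\frac{\alpha}{2\delta},\qquad\max|R_{24}-1|\ge\frac1{2\delta}-1\ge\frac1{4\delta}.
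\]
Each of the four factors in \eqref{eq:cycle} is a polynomial of degree at most five divided by $\pi_{0,0}$, whose modulus varies by at most a factor $3^5$ on the circle. For four such polynomials, the product of the maxima is at most an absolute constant times the maximum of the product. (Scale the circle and the four maxima to one, and use compactness.) Thus \eqref{eq:cycle} implies $k^2/\delta^4=O(t^{-4})$, that is,
\begin{equation}\label{eq:low2}
\delta\ge c_0\,t\,k^{1/2}
\end{equation}
for an absolute constant $c_0>0$.

The larger of $\min(\eta k,\eta^{1/2})$ and $\min(1,\eta k^{1/2})$ is at least $f(\eta,k)/2$. So \eqref{eq:low1} and \eqref{eq:low2} complete the proof of our last result.

\begin{theorem}\label{thm:ir}
Let $0<\eta\le1$ and $k\ge1$. For all data with $\epsilon\chi=\eta$ and $\kappa(D)=k^2$, there are $\alpha>0$ and a nonsingular symmetric $M$ such that $\spr(I-M^{-1}K)\le32f(\eta,k)$ for all admissible $A$. For some such data, every $\alpha>0$ and every nonsingular symmetric $M$ give $\spr(I-M^{-1}K)\ge cf(\eta,k)$ for some admissible $A$, where $c>0$ is an absolute constant.
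\end{theorem}

For nonsymmetric $M$, \eqref{eq:low1} still holds, but we obtain only a weaker form of \eqref{eq:low2}. If $\|I-M^{-1}K_\pm\|_*\le\delta\le1/2$ for both signs in one operator norm, then $\|T-I\|_*\le4\delta$. By \eqref{eq:lam}, this forces $\delta\ge tk^{1/2}/4$.

\section{Examples}
We close by evaluating the preconditioners of \cite{co} on the matrices \eqref{eq:fam}. The values below are obtained analytically. In each case $\kappa(A)<2$, $\|G\|\le2$, and the approximation of $A$ has error at most $2t$.

\subsection{Dependence of $M_l$ on $D$}
Let $A=A_+$ and $Q\widehat R=A_-$. Then $M_l^{-1}K=T$, and \eqref{eq:T} gives
\[
\kappa(M_l^{-1}K)\ge4(tk)^2
\]
for every $\alpha$. The square in \eqref{eq:co} therefore cannot be removed for $M_l$ itself. The shift in $M_q$ removes it.

Next let $A=A(0,0)$ and $Q\widehat R=A+E$, where the only nonzero entry of $E$ is $E_{22}=t$. Then $\det K(A+zE)$ is proportional to $1+t^2k^2z^2$. As in Section~\ref{sec:ir}, the nonzero eigenvalues of $I-M_l^{-1}K$ are the values of $1/(1-z)$ at the roots, so
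\[
\spr(I-M_l^{-1}K)=\frac{tk}{\sqrt{1+t^2k^2}}.
\]
Classical refinement with $M_l$ thus stalls for $\kappa(D)\gg t^{-2}$. With an admissible approximation and small $t$, \eqref{eq:ir2} shows that it stays fast for $\kappa(D)\ll t^{-4}$.

\subsection{$M_b$ versus $M_s$}
Let $A=A(0,t)$, and build $M_b$ from the exact R-factor of $D^{1/2}\Ahat$ with $\Ahat=A(0,0)$. Then
\[
M_b^{-1/2}KM_b^{-1/2}=\begin{bmatrix}I&B\\B^T&0\end{bmatrix},\qquad B=\begin{bmatrix}1&tk\\0&0\\0&1\end{bmatrix}.
\]
The singular values of $B$ are $\sigma\ge tk$ and $1/\sigma$. The preconditioned matrix has the eigenvalue $\frac12(1+\sqrt{1+4\sigma^2})\ge\sigma$ and the eigenvalue $\frac12(1-\sqrt{1+4\sigma^{-2}})$, whose modulus is at most $\sigma^{-2}$. Hence
\[
\kappa(M_b^{-1/2}KM_b^{-1/2})\ge(tk)^3.
\]
The insensitivity to $D$ seen in the experiments of \cite{co} therefore does not hold in general. At $\kappa(D)=\eta^{-4}$, this condition number is at least $(4\eta)^{-3}$, while $M_s$, built from the same data, gives at most $144$. Table~\ref{tab:range} shows the resulting ranges for common formats.

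\begin{table}[htb]
\centering
\caption{Size of $\kappa(D)$ up to which a bounded condition number can be guaranteed when $\eta=u_f$, ignoring constants, underflow, and overflow.}\label{tab:range}
\begin{tabular}{cccc}
\hline
Precision&$u_f$&Left, $u_f^{-2}$&Split, $u_f^{-4}$\\ \hline
bfloat16&$2^{-8}$&$6.6\cdot10^{4}$&$4.3\cdot10^{9}$\\
fp16&$2^{-11}$&$4.2\cdot10^{6}$&$1.8\cdot10^{13}$\\
fp32&$2^{-24}$&$2.8\cdot10^{14}$&$7.9\cdot10^{28}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
A fixed preconditioner built from low precision data cannot make the conditioning of the augmented system independent of the weights, even for well-conditioned $3\times2$ matrices with a bounded weighted pseudoinverse. It can, however, do much better than $M_l$ and $M_b$. When $\rho\kappa(A)$ is moderate, keeping the condition number bounded takes about $\frac12\log_2\kappa(D)$ bits of precision with left preconditioning and about $\frac14\log_2\kappa(D)$ bits with split preconditioning. This also settles the worst-case comparison of the two types in our setting. Split preconditioning gives the smaller condition number, while left preconditioning already minimizes the product of condition numbers in the FGMRES forward error bound.

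Several questions remain. We do not know whether the lower bound in Theorem~\ref{thm:ir} holds for the spectral radius with nonsymmetric $M$. Its upper bound uses an admissible matrix $A'$, and we give no efficient way to find one. A rounding error analysis of the full refinement process with $M_s$, and a practical way to estimate $\chi$, would be the next steps toward an implementation.

\end{document}
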